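\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\AU}{\mathcal{A}}
\newcommand{\FU}{\mathcal{F}}
\newcommand{\HU}{\mathrm{H}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\ER}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Var}{Var}

\title{Sample Complexity of Verifying Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The homogeneity test based on near-linear separability detects a linear classifier in $\R^d$ of accuracy $(1+\eps)/2$ from $O(d/\eps^2)$ observations, as many as it takes to learn the classifier.
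For normal data, a simpler test needs only $O(\sqrt d/\eps^2)$.
We prove that no such saving is possible in general.
For an explicit distribution on the cone over the complex moment curve, every test needs $\Omega(d/(\eps^2\log^{3/2}d))$ observations, for all $0<\eps\le1$.
This holds even if the test knows the distribution and $\eps$, and the labels come from a half-space with uniform noise.
Hence the separability test is minimax optimal up to a polylogarithmic factor.
We also show that the normal rate is the smallest possible among centrally symmetric, projectively continuous distributions, and that every exponent of $d$ between $1/2$ and $1$ occurs.
\end{abstract}

\maketitle

\section{Introduction}
A linear classifier fitted to a small cohort, such as a gene signature of disease recurrence, often works only slightly better than guessing.
Before interpreting it, one has to check that the two classes differ at all.
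For this purpose Zhiyanov et al.~\cite{Zhiyanov} proposed the \emph{Linear test}.
It finds the least number of errors with which a half-space separates the two samples, and compares this number with its values under permuted labels.
They bounded the \emph{p}-value in the plane, gave algorithms for higher dimensions, and studied the power by simulation.

This leaves open the question that decides whether a cohort is large enough.
How many observations, training and validation together, are needed to verify that a linear classifier beats chance?
Could another test manage with far fewer than the Linear test?

To state the problem, let $Y=(Y_i,\ i\le k)$ and $Z=(Z_i,\ i\le l)$ be independent i.i.d.\ samples in $\R^d$ with distributions $\FU_Y$ and $\FU_Z$, and put $n=k+l$.
The null hypothesis is $\FU_Y=\FU_Z=\FU$.
Under the alternative, an unknown half-space of $\FU$-measure $1/2$ determines the class, and each label is flipped independently with probability $(1-\eps)/2$.
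Vapnik--Chervonenkis theory shows that $O(d/\eps^2)$ observations suffice both for the Linear test and for learning a nearly optimal classifier.

Earlier results suggest that verification should be much cheaper than learning.
For normal data with known covariance the detection rate is $\sqrt d/\eps^2$, as for a shift of the mean~\cite{Ingster,ChenQin,Kim}.
Square-root bounds for half-spaces were obtained in~\cite{Balcan,KongValiant}, and for rotation-invariant data in~\cite{Harms}.
By~\cite{DKN}, the rate $\sqrt d/\eps^2$ also suffices when $\FU$ is known and is carried by $O(d)$ points or by the real moment curve, although these are the usual worst cases for learning.

The lower bounds close to $d$ that we know of have other sources.
One is a distribution hidden from the test.
Kong and Valiant~\cite{KongValiant} prove a bound $\Omega(d)$ for an unknown, ill-conditioned covariance; for the related property testing problem with noiseless labels, see~\cite{Blais,Chen}.
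Another is an alternative that matches the low moments of the null along a hidden direction~\cite{DKS}.
That device is unavailable here, since a half-space with uniform noise shifts the mean.
For uniform noise there are also computational lower bounds~\cite{DDKWZ}, which do not restrict arbitrary tests.
To our knowledge, no lower bound of larger order than $d+\sqrt d/\eps^2$ was available for our problem, even with $\FU$ unknown.

We prove the lower bound $d/(\eps^2\log^{3/2}d)$ for one fixed, known distribution and all $\eps$ simultaneously.
So in the worst case, verifying a linear classifier is almost as hard as learning it.
The main step is the construction of a random half-space whose correlation with any fixed bounded function has exponential tails at the scale $(\log^{3/2}d)/d$.
For normal data the corresponding scale is $1/\sqrt d$.
We then describe how the required sample size ranges between these two extremes.

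\section{Results}
\subsection{Linear alternatives}
A \emph{linear classifier} is a function $h(x)=\sign(w\cdot x-b)$ with $w\neq0$, where $\sign0=1$.
It is \emph{balanced} for a distribution $\FU$ if $\int h\,d\FU=0$.
We write $\langle f,g\rangle=\int fg\,d\FU$.
As in~\cite{Zhiyanov}, $\FU$ is \emph{projectively continuous} if it gives no mass to any hyperplane.
Central symmetry always refers to the origin.
The letters $c$ and $C$ denote positive absolute constants.

\begin{definition}
Let $h$ be a balanced linear classifier and $0<\eps\le1$.
The hypothesis $\HU_0(\FU)$ states that $\FU_Y=\FU_Z=\FU$.
The \emph{linear alternative} $\HU_1(\FU,h,\eps)$ states that
\[
 d\FU_Y=(1+\eps h)\,d\FU,\qquad d\FU_Z=(1-\eps h)\,d\FU .
\]
\end{definition}

The \emph{sensitivity} and \emph{specificity} of a classifier $g\colon\R^d\to\{\pm1\}$ are $\PR(g(Y_1)=1)$ and $\PR(g(Z_1)=-1)$.
Their mean is the \emph{balanced accuracy}.
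Under the linear alternative it equals
\begin{equation}\label{eq:accuracy}
 \tfrac12\bigl(1+\eps\langle g,h\rangle\bigr).
\end{equation}
Thus $h$ is the best of all classifiers, and its sensitivity and specificity both equal $(1+\eps)/2$.
For $\eps=1$ the two populations are linearly separable.

\begin{definition}
The \emph{verification size} $n(\FU,\eps)$ is the least even $n$ with the following property.
For $k=l=n/2$, some test has level $0.05$ under $\HU_0(\FU)$ and power at least $0.95$ against $\HU_1(\FU,h,\eps)$ for every balanced $h$.
The test may depend on $\FU$ and $\eps$.
\end{definition}

\subsection{Upper bound}
Let $\AU_{\le m}$ be the event that some linear classifier makes at most $m$ errors on $Y$ and at most $m$ errors on $Z$.
Given the value $S$ of the pooled sample $X$, let $\PR(\AU_{\le m}\mid X=S)$ be the fraction of the $\binom nk$ partitions of $S$ that satisfy $\AU_{\le m}$.
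The \emph{p}-value of the Linear test is this fraction, taken at the least $m$ for which the observed partition satisfies $\AU_{\le m}$.
The test uses neither $\FU$ nor $\eps$, and it is valid whenever $\FU_Y=\FU_Z$.
The following bound is a standard consequence of Vapnik--Chervonenkis theory.

\begin{theorem}\label{thm:upper}
For $\alpha,\beta\in(0,1)$ there is a constant $C_{\alpha,\beta}$ with the following property.
Suppose that some linear classifier has sensitivity and specificity at least $(1+\eps)/2$.
If $k=l$ and $n\ge C_{\alpha,\beta}\,d/\eps^2$, then the Linear test of level $\alpha$ rejects with probability at least $1-\beta$.
\end{theorem}

\subsection{Lower bounds}
\begin{definition}\label{def:hard}
Let $D=\lfloor d/2\rfloor-1$.
Let $\zeta$ be uniform on the square $[0,1)^2\subset\C$, and let $\psi$ be uniform on $[0,2\pi)$ and independent of $\zeta$.
For even $d$, denote by $\FU_d$ the distribution of
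\[
 e^{\ii\psi}\,(1,\zeta,\zeta^2,\dots,\zeta^D)\in\C^{D+1}=\R^{d}.
\]
For odd $d$, append an independent $\mathcal N(0,1)$ coordinate.
\end{definition}

The distribution $\FU_d$ is centrally symmetric.
A nonzero real linear functional on $\C^{D+1}$ takes the value $\Rea(e^{\ii\psi}P(\zeta))$ for a nonzero polynomial $P$, so $\FU_d$ is also projectively continuous.
There are absolute constants $c_0,C_0,d_0>0$ for which the statements below hold with
\[
 t_d=\frac{c_0\,d}{\log^{3/2}d},\qquad \delta_d=\frac{C_0}{\log d},
\]
and $\delta_d\le1/4$ for $d\ge d_0$.
The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $d\ge d_0$, $0<\eps\le1$ and $n=k+l\le t_d/\eps^2$.
For every test of level $\alpha$ under $\HU_0(\FU_d)$ there is a balanced linear classifier $h$ such that the power against $\HU_1(\FU_d,h,\eps)$ is at most $\alpha+\sqrt{\delta_d}$.
\end{theorem}

It is derived from a statement about half-spaces alone.

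\begin{theorem}\label{thm:moment}
For $d\ge d_0$ there is a random linear classifier $h$ with finitely many values, all balanced for $\FU_d$, such that
\begin{equation}\label{eq:moment}
 \ER\exp\bigl(t\langle h,g\rangle\bigr)\le1+\delta_d
\end{equation}
for every measurable $g\colon\R^d\to[-1,1]$ and every $0\le t\le t_d$.
\end{theorem}

\begin{remark}\label{rem:mixture}
The singularity of $\FU_d$ plays no role.
Theorems~\ref{thm:main} and~\ref{thm:moment} also hold for a finite mixture of non-degenerate normal distributions, with $2\delta_d$ in place of $\delta_d$.
\end{remark}

\subsection{Optimality of the Linear test}
Theorems~\ref{thm:upper} and~\ref{thm:main} immediately give the minimax rate.

\begin{corollary}\label{cor:minimax}
For $d\ge d_0$ and $0<\eps\le1$,
\[
 \frac{c_0\,d}{\eps^2\log^{3/2}d}\le\sup_{\FU}n(\FU,\eps)\le\frac{C\,d}{\eps^2},
\]
where $\FU$ ranges over the projectively continuous distributions on $\R^d$.
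The upper bound is achieved by the Linear test.
\end{corollary}

Below the threshold of Theorem~\ref{thm:main}, a trained classifier recovers only a polynomially small part of the available advantage $\eps/2$.

\begin{corollary}\label{cor:weak}
Let $d\ge d_0$ and $n\le t_d/(2\eps^2)$, and let $\hat g$ be any classifier, linear or not, computed from $Y$ and $Z$.
For some balanced $h$, the expected balanced accuracy of $\hat g$ under $\HU_1(\FU_d,h,\eps)$ is at most $1/2+\eps/\sqrt{2t_d}$.
\end{corollary}

\subsection{Dependence on the distribution}
The rate known for normal data is the smallest one in the following sense.

\begin{theorem}\label{thm:normal}
Let $\FU$ be a centrally symmetric, projectively continuous distribution on $\R^d$, and let $0<\eps\le1$.
\begin{enumerate}[label=C\arabic*), ref=C\arabic*]
 \item\label{c:lower} We have $n(\FU,\eps)\ge\sqrt d/(2\eps^2)$.
 \item\label{c:upper} If $\FU$ is log-concave, in particular normal, then $n(\FU,\eps)\le C\sqrt d/\eps^2$.
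\end{enumerate}
\end{theorem}

All intermediate exponents occur.

\begin{corollary}\label{cor:range}
Let $\max(d_0,\sqrt d)\le q<d$, and let $\FU$ be the product of $\FU_q$ and the standard normal distribution on $\R^{d-q}$.
Then $t_q/\eps^2\le n(\FU,\eps)\le Cq/\eps^2$.
\end{corollary}

\section{Materials and methods}
\subsection{Construction of the random classifier}\label{sec:construction}
On $\FU_d$, a polynomial $P$ defines the linear classifier $\sign\cos(\psi+\arg P(\zeta))$, which ignores the modulus of $P$.
We exploit this twice.
First, a polynomial of degree $K$ can imitate $e^{au}$ on a disc for any complex $a$ with $|a|\le K/6$.
This gives on the order of $K^2$ mutually orthogonal phase patterns.
Second, multiplying polynomials adds their phases and only adds their degrees.
We can therefore superimpose independent patterns at all positions and all scales.

Fix an integer $J\ge3$, and put $L=2^J$ and $s=\lceil8\sqrt J\rceil$.
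We use the variable $z=L\zeta\in[0,L)^2$.
Consider all half-open dyadic squares $Q\subseteq[0,L)^2$ with sides $r\in\{1,2,4,\dots,L\}$.
There are fewer than $2L^2$ of them.
For a square $Q$ with side $r$ and center $z_Q$, choose uniformly at random
\[
 \sigma_Q\in\{\pm1\},\qquad \xi_Q\in\{x+\ii y:\ x,y\in\{0,1,\dots,sr-1\}\}.
\]
All these choices are independent; we call them the \emph{parameters}.
Put $K_Q=108sr^2+10J$ and
\begin{equation}\label{eq:factor}
 N_Q(z)=\Bigl(\frac{z-z_Q}{2r}\Bigr)^{K_Q}+\sigma_Q\sum_{j=0}^{K_Q-1}\frac{\bigl(2\pi\xi_Q(z-z_Q)\bigr)^j}{j!}.
\end{equation}
The random classifier is
\begin{equation}\label{eq:classifier}
 h=\sign\Rea\bigl(e^{\ii\psi}P(z)\bigr),\qquad P=\prod_QN_Q .
\end{equation}

Randomizing at every scale to control overlaps follows the idea of the unpredictable paths of Benjamini, Pemantle and Peres~\cite{BPP}, which were used for detection bounds in~\cite{ACHZ}.
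The passage from overlaps to tests is the usual second moment method~\cite{Ingster}.

\subsection{Results from the literature}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:moment} are self-contained.
For the other statements we use four facts.
Here $I$ is the identity matrix.

\begin{enumerate}[label=F\arabic*), ref=F\arabic*]
\item\label{f:vc}
For $x_1,\dots,x_k\in\R^d$ and independent uniform signs $\tau_i$,
\[
 \ER\sup_H\Bigl|\sum_{i\le k}\tau_i\mathbf 1_H(x_i)\Bigr|\le C\sqrt{kd},
\]
where $H$ ranges over the closed half-spaces~\cite[Corollary 2.2.8 and Theorem 2.6.4]{VW}.

\item\label{f:tyler}
If $X$ has a projectively continuous distribution on $\R^d$, there is a non-singular matrix $M$ such that $u=MX/|MX|$ satisfies $\ER\,uu^\top=I/d$~\cite{Tyler,DT}.
For finite point sets this is also known as Forster's theorem~\cite{Forster}.

\item\label{f:bl}
Let $u_1,\dots,u_N$ be unit vectors and $c_i>0$, with $\sum_ic_iu_iu_i^\top\preceq I$.
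For $G\sim\mathcal N(0,I)$ and measurable $f_i\ge0$,
\[
 \ER\prod_if_i(G\cdot u_i)^{c_i}\le\prod_i\bigl(\ER f_i(G\cdot u_i)\bigr)^{c_i}.
\]
This is the Gaussian form of the geometric Brascamp--Lieb inequality~\cite{Ball}.
The usual assumption that the sum equals $I$ is met by adding vectors with $f_i\equiv1$.

\item\label{f:lc}
A log-concave density on $\R$ with unit variance is bounded by $1$~\cite[Lemma 5.5]{LV}.
\end{enumerate}

\section{Discussion}
The Linear test searches through all half-spaces and pays for the search with a factor $d$.
For normal data with known covariance, a comparison of means lowers this factor to $\sqrt d$.
Our results show that the gain comes from the assumption on the distribution of the features.
Without such an assumption, no test improves the worst-case sample size by more than $O(\log^{3/2}d)$.
This covers kernel tests, graph tests and validation on held-out data.
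Unlabeled observations do not help, since the test in Theorem~\ref{thm:main} already knows $\FU_d$.

We have not closed the logarithmic gap in Corollary~\ref{cor:minimax}.
In our proof, a factor $\log d$ is the number of scales, and a factor $\sqrt{\log d}$ comes from summing inverse squared distances over a planar grid.
We do not know whether either is necessary.
The constants are large, so the result describes the growth in $d$ and gives no numerical guidance for gene pairs.
It also remains open whether a single test, using no knowledge of $\FU$, can approach $n(\FU,\eps)$ for every $\FU$ as $\eps\to0$.

\section{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $m=\lfloor(1/2-\eps/4)k\rfloor$.
On each sample, the number of errors of the given classifier is binomial with mean at most $(1-\eps)k/2$.
By Hoeffding's inequality, $\AU_{\le m}$ holds with probability at least $1-2e^{-k\eps^2/8}$.
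On this event the \emph{p}-value is at most $\PR(\AU_{\le m}\mid X=S)$.
We bound this quantity for every $S$.

A partition satisfying $\AU_{\le m}$ admits a half-space $H$ with
\[
 |H\cap Y|-|H\cap Z|\ge k-2m\ge\eps k/2.
\]
Generate a uniform partition by splitting $S$ into random pairs $(x_i,x_i')$, $i\le k$, and letting independent signs $\tau_i$ decide which member goes to $Y$.
The left side becomes $\sum_i\tau_i(\mathbf 1_H(x_i)-\mathbf 1_H(x_i'))$.
By~\ref{f:vc} and Markov's inequality,
\[
 \PR(\AU_{\le m}\mid X=S)\le\frac{4C}{\eps}\sqrt{\frac dk}.
\]
For large $C_{\alpha,\beta}$ this is at most $\alpha$, and $2e^{-k\eps^2/8}\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The theorem follows from Theorem~\ref{thm:moment}, proved next, and the following lemma.

\begin{lemma}\label{lem:second}
Let $h$ be a random balanced linear classifier for $\FU$.
Suppose that $\ER\exp(n\eps^2\langle h,g\rangle)\le1+\delta$ for all measurable $g\colon\R^d\to[-1,1]$.
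Then the power of any test of level $\alpha$ against $\HU_1(\FU,h,\eps)$, averaged over $h$, is at most $\alpha+\sqrt\delta$.
\end{lemma}

To prove it, let $\ER_0$ denote expectation under $\HU_0(\FU)$.
The likelihood ratio of the alternative is
\[
 \Lambda_h=\prod_{i\le k}(1+\eps h(Y_i))\prod_{i\le l}(1-\eps h(Z_i)).
\]
For balanced $h$ and $h'$ we have $\ER_0\Lambda_h=1$ and
\begin{equation}\label{eq:overlap}
 \ER_0\Lambda_h\Lambda_{h'}=\bigl(1+\eps^2\langle h,h'\rangle\bigr)^n\le\exp\bigl(n\eps^2\langle h,h'\rangle\bigr).
\end{equation}
Let $\Lambda$ be the average of $\Lambda_h$ over $h$.
Take $h'$ to be an independent copy of $h$, condition on it, and apply the assumption with $g=h'$.
This gives $\ER_0(\Lambda-1)^2\le\delta$.
For a test $\chi$ with values in $[0,1]$, the average power is
\[
 \ER_0\chi\Lambda=\ER_0\chi+\ER_0\chi(\Lambda-1)\le\alpha+\sqrt\delta.\qedhere
\]
\end{proof}

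\begin{proof}[Proof of Theorem~\ref{thm:moment}]
We use the classifier~\eqref{eq:classifier}.

\emph{Step 1: the degree.}
The squares of a given side have total area $L^2$, and $s\le9\sqrt J$.
Hence
\[
 \deg P=\sum_QK_Q\le108s(J+1)L^2+20JL^2\le2000\,J^{3/2}L^2.
\]
Let $J$ be the largest integer with $2000\,J^{3/2}4^J\le D$.
For large $d$, we have $J\ge3$, the number $J$ is of order $\log d$, and $L^2>D/(8000(J+1)^{3/2})$.

Now $P(L\zeta)$ is a nonzero polynomial in $\zeta$ of degree at most $D$.
So $h$ is a linear classifier whose hyperplane passes through the origin.
It is balanced because $\FU_d$ is symmetric and projectively continuous.
It remains to prove that
\begin{equation}\label{eq:goal}
 \ER\exp\bigl(t\langle h,g\rangle\bigr)\le1+1/J\qquad\text{for }0\le t\le L^2/64 .
\end{equation}
We regard $g$ as a function of $(z,\psi)$.
For odd $d$, we first average it over the last coordinate.

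\emph{Step 2: the phase of one factor.}

\begin{lemma}\label{lem:factor}
Let $K\ge1$ be an integer, $\sigma=\pm1$, $a\in\C$ and $|a|\le K/6$.
Put $N(u)=u^K+\sigma\sum_{j<K}(au)^j/j!$.
Then
\[
 \Bigl|\frac{N(u)}{\sigma e^{au}}-1\Bigr|\le2^{1-K/2}\ \text{ for }|u|\le\tfrac12,
 \qquad
 \Bigl|\frac{N(u)}{u^K}-1\Bigr|\le2^{1-K/2}\ \text{ for }|u|\ge2 .
\]
\end{lemma}
\begin{proof}
Note that $e^{2|a|}\le e^{K/3}\le2^{K/2}$.
For $|u|\le1/2$,
\[
 |N(u)-\sigma e^{au}|\le2^{-K}+\sum_{j\ge K}\frac{|a|^j2^{-j}}{j!}\le2^{1-K}e^{|a|},
\]
while $|e^{au}|\ge e^{-|a|}$.
For $|u|\ge2$,
\[
 \Bigl|\frac{N(u)}{u^K}-1\Bigr|\le\sum_{j<K}\frac{|a|^j2^{j-K}}{j!}\le2^{-K}e^{2|a|}.\qedhere
\]
\end{proof}

The factor~\eqref{eq:factor} has this form with $u=(z-z_Q)/(2r)$ and $a=4\pi r\xi_Q$.
Here $|a|\le4\sqrt2\pi sr^2\le K_Q/6$, and $|u|\le1/2$ on $Q$.
Define, modulo $2\pi$,
\[
 \varphi_Q(z)=
 \begin{cases}
  \arg\sigma_Q+2\pi\Ima\bigl(\xi_Q(z-z_Q)\bigr), & z\in Q,\\
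  K_Q\arg(z-z_Q), & |z-z_Q|\ge4r,\\
  \arg N_Q(z), & \text{otherwise}.
 \end{cases}
\]
We ignore the finitely many zeros of the possible polynomials $N_Q$.
The function $\varphi_Q$ depends on no parameters other than $\sigma_Q$ and $\xi_Q$.
In the third region, this is all we shall use.
Put
\[
 \tilde h(z,\psi)=\sign\cos\Bigl(\psi+\sum_Q\varphi_Q(z)\Bigr).
\]

Since $K_Q\ge10J$, the relative errors in Lemma~\ref{lem:factor} are at most $2L^{-5}$.
So $\arg N_Q$ and $\varphi_Q$ differ on the circle by at most $\arcsin(2L^{-5})\le\pi L^{-5}$.
Summing over $Q$, we see that $\arg P$ and $\sum_Q\varphi_Q$ differ by at most $2\pi L^{-3}$.
For each $z$, therefore, $h\neq\tilde h$ for at most a fraction $2L^{-3}$ of the angles $\psi$.
Hence, for all values of the parameters,
\begin{equation}\label{eq:approx}
 |\langle h,g\rangle-\langle\tilde h,g\rangle|\le4L^{-3}.
\end{equation}

\emph{Step 3: correlations on cells.}
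We call the dyadic squares of side $1$ \emph{cells}.
For cells $p$ and $p'$, let $\|p-p'\|$ be the $\ell_\infty$-distance between their lower left corners.
Define
\[
 \rho_p=\frac1{2\pi}\int_p\int_0^{2\pi}\tilde h\,g\;d\psi\,dz,
\]
where $dz$ is area measure.
Then $|\rho_p|\le1$ and $\langle\tilde h,g\rangle=L^{-2}\sum_p\rho_p$.

\begin{lemma}\label{lem:cells}
Let $p$ be a cell contained in a dyadic square $Q$ of side $r$.
\begin{enumerate}[label=(\alph*)]
 \item If $\|p-p'\|\ge8r$, then $\rho_{p'}$ does not depend on $\sigma_Q$ and $\xi_Q$.
 \item Changing the sign $\sigma_Q$ changes $\rho_p$ to $-\rho_p$.
 \item Given all parameters except $\xi_Q$, the conditional expectation of $\rho_p^2$ is at most $(sr)^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $z\in p'$ we have $|z-z_Q|\ge8r-1-r/2\ge4r$.
There $\varphi_Q$ does not depend on the parameters.

(b) The change adds $\pi$ to $\varphi_Q$ on $p$.

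(c) Fix the other parameters.
When $\xi_Q=\xi$, the restriction of $\tilde h$ to $p\times[0,2\pi)$ is $\sign\cos\Theta_\xi$, where
\[
 \Theta_\xi=\psi+\theta(z)+2\pi\Ima\bigl(\xi(z-z_Q)\bigr)
\]
and $\theta$ does not depend on $\xi$.
Let $(z,\psi)$ be uniform on $p\times[0,2\pi)$.
Modulo $2\pi$, the angle $\Theta_\xi$ is uniform and independent of $z$.
For $\xi'\neq\xi$, the difference
\[
 \Theta_{\xi'}-\Theta_\xi=2\pi\Ima\bigl((\xi'-\xi)(z-z_Q)\bigr)
\]
is a function of $z$.
It is uniform modulo $2\pi$, because $\xi'-\xi$ is a nonzero Gaussian integer and $p$ is a unit square.
Thus $\Theta_\xi$ and $\Theta_{\xi'}$ are independent uniform angles.

It follows that the $(sr)^2$ functions $\sign\cos\Theta_\xi$ are orthonormal.
Since $|g|\le1$, Bessel's inequality shows that the sum of $\rho_p^2$ over all values of $\xi_Q$ is at most $1$.
\end{proof}

\emph{Step 4: averaging over the signs.}
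Split the cells into $64$ classes according to the residues of their two coordinates modulo $8$.
Each class $\Gamma$ contains $L^2/64$ cells, at mutual distances at least $8$.
Put $\lambda=64t/L^2\le1$.
By convexity of the exponential,
\begin{equation}\label{eq:convex}
 \ER\exp\bigl(t\langle\tilde h,g\rangle\bigr)\le\frac1{64}\sum_\Gamma\ER\exp\Bigl(\lambda\sum_{p\in\Gamma}\rho_p\Bigr).
\end{equation}

Fix $\Gamma$, and condition on all parameters except the signs $\sigma_p$ of the cells $p\in\Gamma$.
By Lemma~\ref{lem:cells}(a),(b) with $r=1$, each $\rho_p$, $p\in\Gamma$, is then $\sigma_p$ times a constant.
Since $\cosh x\le1+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:expand}
 \ER\exp\Bigl(\lambda\sum_{p\in\Gamma}\rho_p\Bigr)=\ER\prod_{p\in\Gamma}\cosh(\lambda\rho_p)
 \le\ER\prod_{p\in\Gamma}(1+\rho_p^2)=1+\sum_{j\ge1}W_j,
\end{equation}
where
\[
 W_j=\sum_{A\subseteq\Gamma,\ |A|=j}W(A),\qquad W(A)=\ER\prod_{p\in A}\rho_p^2 .
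\]

\emph{Step 5: averaging over the frequencies.}
Lemma~\ref{lem:cells}(c) with $r=L$ gives
\[
 W_1\le\frac{L^2}{64}\cdot\frac1{s^2L^2}=\frac1{64s^2}.
\]

Let $A\subset\Gamma$ be nonempty, let $p\in\Gamma\setminus A$, and put $\Delta=\min_{p'\in A}\|p-p'\|$.
Then $8\le\Delta<L$.
Choose the dyadic square $Q\supseteq p$ whose side satisfies $\Delta/16<r\le\Delta/8$, and condition on all parameters except $\xi_Q$.
By Lemma~\ref{lem:cells}(a), this fixes $\rho_{p'}$ for every $p'\in A$.
By Lemma~\ref{lem:cells}(c),
\begin{equation}\label{eq:peel}
 W(A\cup\{p\})\le\frac{256}{s^2\Delta^2}\,W(A)\le\frac{256}{s^2}\,W(A)\sum_{p'\in A}\frac1{\|p-p'\|^2}.
\end{equation}

At most $8i$ cells of $\Gamma$ lie at distance $8i$ from a given $p'\in\Gamma$.
Hence
\[
 \sum_{p\in\Gamma\setminus\{p'\}}\frac1{\|p-p'\|^2}\le\frac18\sum_{i=1}^{L/8}\frac1i\le\frac J8 .
\]
Sum~\eqref{eq:peel} over all $A$ of size $j$ and all $p\in\Gamma\setminus A$.
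Every set of size $j+1$ appears $j+1$ times on the left, so
\[
 (j+1)W_{j+1}\le\frac{32J}{s^2}\,j\,W_j .
\]
As $s^2\ge64J$, we get $W_{j+1}\le W_j/2$, and therefore $\sum_{j\ge1}W_j\le1/(2048J)$.

Combining this with~\eqref{eq:approx},~\eqref{eq:convex} and~\eqref{eq:expand}, we obtain
\[
 \ER\exp\bigl(t\langle h,g\rangle\bigr)\le e^{1/(16L)}\Bigl(1+\frac1{2048J}\Bigr)\le1+\frac1J ,
\]
which is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:mixture}]
Let $X\sim\FU_d$.
Obtain $X'$ by rounding the first $2D+2$ coordinates toward zero to multiples of $\eta$ and adding independent $\mathcal N(0,\eta^2)$ noise to them.
These coordinates of $X$ are bounded, so the law of $X'$ is a centrally symmetric finite mixture of non-degenerate normal distributions.
All values of $h$ are balanced for it.

As $\eta\to0$, the maximum $\kappa$ of $\PR(h(X')\neq h(X))$ over the finitely many values of $h$ tends to $0$.
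Given $g$, put $\bar g(x)=\ER(g(X')\mid X=x)$.
For each value of $h$, the correlation $\ER\,h(X')g(X')$ differs from $\ER\,h(X)\bar g(X)$ by at most $2\kappa$.
So~\eqref{eq:moment} holds for the new law with the bound $e^{2\kappa t_d}(1+\delta_d)$, which is at most $1+2\delta_d$ for small $\eta$.
Lemma~\ref{lem:second} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Let $h,h'$ be independent copies of the classifier of Theorem~\ref{thm:moment}, and put $\rho=\langle h,h'\rangle$.
Let $f$ be the average over $h$ of the function $\Lambda_hh$; it depends on the samples.
When $h$ is random and the samples are drawn from the corresponding alternative, the Cauchy--Schwarz inequality and~\eqref{eq:overlap} give
\[
 \ER\langle h,\hat g\rangle=\ER_0\langle f,\hat g\rangle\le\bigl(\ER_0\langle f,f\rangle\bigr)^{1/2}
 =\bigl(\ER\,\rho(1+\eps^2\rho)^n\bigr)^{1/2}.
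\]
The last integrand is nonpositive for $\rho<0$.
For $\rho\ge0$ it is at most $t_d^{-1}e^{t_d\rho}$, since $x\le e^{x/2}$ and $n\eps^2\le t_d/2$.
By~\eqref{eq:moment}, $\ER\langle h,\hat g\rangle\le\sqrt{2/t_d}$.
It remains to apply~\eqref{eq:accuracy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal},~\ref{c:lower}]
Take $M$ from~\ref{f:tyler}, and let $h(x)=\sign(G\cdot Mx)$ with $G\sim\mathcal N(0,I)$.
By symmetry, $h$ is balanced.
Fix $g\colon\R^d\to[-1,1]$ and $t\ge0$.

Let $x_1,x_2,\dots$ be i.i.d.\ with distribution $\FU$, and put $u_i=Mx_i/|Mx_i|$.
By the law of large numbers and Fubini's theorem, we can fix a realization with two properties.
First, $\frac d{2N}\sum_{i\le N}u_iu_i^\top\preceq I$ for all large $N$.
Second, $\frac1N\sum_{i\le N}h(x_i)g(x_i)\to\langle h,g\rangle$ for almost every $G$.

Apply~\ref{f:bl} with $c_i=d/(2N)$ and $f_i(y)=\exp(2t\,g(x_i)\sign(y)/d)$:
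\[
 \ER\exp\Bigl(\frac tN\sum_{i\le N}h(x_i)g(x_i)\Bigr)\le\cosh(2t/d)^{d/2}\le e^{t^2/d}.
\]
By bounded convergence, $\ER\exp(t\langle h,g\rangle)\le e^{t^2/d}$.
If $n\eps^2\le\sqrt d/2$, then Lemma~\ref{lem:second} bounds the average power of a test of level $0.05$ by $0.05+(e^{1/4}-1)^{1/2}<0.95$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal},~\ref{c:upper}]
We use the standard quadratic statistic, as in~\cite{ChenQin,Balcan,KongValiant}.

\begin{lemma}\label{lem:quadratic}
Let $V_1,\dots,V_n$ be i.i.d.\ vectors of dimension at most $d$, with $\ER V_1=v$ and $\ER V_1V_1^\top=I$.
Put $U=\sum_{i<j}V_i\cdot V_j$.
Then $\PR(U>5n\sqrt d)$ is at most $0.02$ if $v=0$, and at least $0.95$ if $n|v|^2\ge C\sqrt d$.
\end{lemma}
\begin{proof}
We have $\ER U=\binom n2|v|^2$.
Also $\ER(V_1\cdot V_2)^2\le d$ and $\ER(V_1\cdot V_2)(V_1\cdot V_3)=|v|^2$, so $\Var U\le n^2d/2+n^3|v|^2$.
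Both claims follow from Chebyshev's inequality.
\end{proof}

After a linear transformation, $\FU$ has identity covariance.
A balanced half-space and its translate through the origin are nested and have equal measure.
So we may assume that $h(x)=\sign(w\cdot x)$ with $|w|=1$.

Let $V_1,\dots,V_n$ be the vectors $Y_i$ and $-Z_i$.
Since $\FU$ is symmetric and $h$ is odd almost everywhere, these vectors are i.i.d.\ with $\ER V_1V_1^\top=I$ under both hypotheses.
Under $\HU_0(\FU)$ their mean is $0$.
Under the alternative,~\ref{f:lc} gives
\[
 |v|\ge w\cdot v=\eps\int|w\cdot x|\,d\FU\ge\eps/4 .
\]
Lemma~\ref{lem:quadratic} now proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Write $x=(x',x'')\in\R^q\times\R^{d-q}$.
For the lower bound, average $g$ over $x''$, apply Theorem~\ref{thm:moment} in dimension $q$, and use Lemma~\ref{lem:second}.

For the upper bound, run the Linear test of level $0.03$ on the coordinates $x'$.
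Run the test of Lemma~\ref{lem:quadratic} on the coordinates $x''$ of the vectors $Y_i$ and $-Z_i$, and reject if either test rejects.
As in the previous proof, these vectors satisfy the assumptions of the lemma, and we may take $h(x)=\sign(w'\cdot x'+w''\cdot x'')$.
If $w''=0$, Theorem~\ref{thm:upper} applies.
Otherwise normalize $|w''|=1$, and let $B=\{x:|w'\cdot x'|\le2\}$.

If $\FU(B)\ge1/8$, then
\[
 \int h(x)\,(w''\cdot x'')\,d\FU=\sqrt{2/\pi}\int e^{-(w'\cdot x')^2/2}\,d\FU\ge c .
\]
So $|v|\ge c\eps$, and the second test needs at most $C\sqrt d/\eps^2\le Cq/\eps^2$ observations.

If $\FU(B)<1/8$, then $w'\neq0$.
The balanced classifier $h'(x)=\sign(w'\cdot x')$ differs from $h$ on a set of measure at most $1/8+\PR(\mathcal N(0,1)>2)<1/4$.
Hence $\langle h,h'\rangle\ge1/2$, and $h'$ has sensitivity and specificity at least $(1+\eps/2)/2$.
By Theorem~\ref{thm:upper}, the first test needs at most $Cq/\eps^2$ observations.
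\end{proof}

\begin{thebibliography}{99}

\bibitem{Zhiyanov}
A.~P. Zhiyanov, A.~V. Shklyaev, A.~V. Galatenko, V.~V. Galatenko and A.~G. Tonevitsky,
``Statistical verification of linear classifiers,'' arXiv:2501.14430, 2025.

\bibitem{Ingster}
Yu.~I. Ingster and I.~A. Suslina,
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{ChenQin}
S.~X. Chen and Y.-L. Qin,
``A two-sample test for high-dimensional data with applications to gene-set testing,''
\emph{Ann. Statist.}, vol.~38, pp.~808--835, 2010.

\bibitem{Kim}
I.~Kim, A.~Ramdas, A.~Singh and L.~Wasserman,
``Classification accuracy as a proxy for two-sample testing,''
\emph{Ann. Statist.}, vol.~49, pp.~411--434, 2021.

\bibitem{Balcan}
M.-F. Balcan, E.~Blais, A.~Blum and L.~Yang,
``Active property testing,'' in \emph{Proc. FOCS}, 2012.

\bibitem{KongValiant}
W.~Kong and G.~Valiant,
``Estimating learnability in the sublinear data regime,'' in \emph{Proc. NeurIPS}, 2018; arXiv:1805.01626.

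\bibitem{Harms}
N.~Harms,
``Testing halfspaces over rotation-invariant distributions,'' in \emph{Proc. SODA}, 2019.

\bibitem{DKN}
I.~Diakonikolas, D.~M. Kane and V.~Nikishkin,
``Testing identity of structured distributions,'' in \emph{Proc. SODA}, 2015.

\bibitem{Blais}
E.~Blais, R.~Ferreira Pinto Jr. and N.~Harms,
``VC dimension and distribution-free sample-based testing,'' in \emph{Proc. STOC}, 2021.

\bibitem{Chen}
X.~Chen, R.~Ferreira Pinto Jr., N.~Harms, S.~Patel and R.~A. Servedio,
``Distribution-free halfspace testing with samples,'' arXiv:2608.11346, 2026.

\bibitem{DKS}
I.~Diakonikolas, D.~M. Kane and A.~Stewart,
``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.

\bibitem{DDKWZ}
I.~Diakonikolas, J.~Diakonikolas, D.~M. Kane, P.~Wang and N.~Zarifis,
``Information-computation tradeoffs for learning margin halfspaces with random classification noise,'' arXiv:2306.16352, 2023.

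\bibitem{BPP}
I.~Benjamini, R.~Pemantle and Y.~Peres,
``Unpredictable paths and percolation,'' \emph{Ann. Probab.}, vol.~26, pp.~1198--1211, 1998.

\bibitem{ACHZ}
E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni,
``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol.~36, pp.~1726--1757, 2008.

\bibitem{VW}
A.~W. van der Vaart and J.~A. Wellner,
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Tyler}
D.~E. Tyler,
``A distribution-free $M$-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol.~15, pp.~234--251, 1987.

\bibitem{DT}
L.~D\"umbgen and D.~E. Tyler,
``On the breakdown properties of some multivariate $M$-functionals,'' \emph{Scand. J. Statist.}, vol.~32, pp.~247--264, 2005.

\bibitem{Forster}
J.~Forster,
``A linear lower bound on the unbounded error probabilistic communication complexity,''
\emph{J. Comput. System Sci.}, vol.~65, pp.~612--625, 2002.

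\bibitem{Ball}
K.~Ball,
``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis},
Lecture Notes in Math., vol.~1376, Springer, 1989, pp.~251--260.

\bibitem{LV}
L.~Lov\'asz and S.~Vempala,
``The geometry of logconcave functions and sampling algorithms,''
\emph{Random Structures Algorithms}, vol.~30, pp.~307--358, 2007.

\end{thebibliography}

\end{document}
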